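# Survival regression with mixed vectors of completely random measures: posterior characterization and asymptotic efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Riva-Palacio, Leisen and Griffin characterized the posterior in an additive survival regression model whose prior is a vector of completely random measures (VCRM) without fixed atoms. We extend their characterization to mixtures of such vectors with a common location measure, allow a drift, and remove their regularity condition. We then find the large sample form of the posterior. For this we assume known bounded regression functions, a design of full rank at a finite horizon, and hazard coefficients bounded away from zero and infinity. Mixing turns out to be essential: if censoring may depend on the covariates and the model is not stratified, no sequence of VCRM priors is consistent throughout the model. In contrast, a gamma process with a random piecewise constant direction has an explicit posterior which satisfies a functional Bernstein–von Mises theorem with the efficient covariance. With about $\sqrt n/\log n$ pieces, this holds whenever the ratios of the hazard coefficients are Hölder continuous of any order. With a prior on the number of pieces that does not depend on $n$, it holds whenever these ratios are Lipschitz and not all constant.

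*Keywords:* Additive hazards, Bayesian nonparametrics, Bernstein–von Mises theorem, Completely random measures.

## 1 Introduction

The effect of a covariate on the risk of an event often changes during follow-up. The model of Cox (1972), with constant coefficients, does not allow for this. The additive model of Aalen (1980) does, since it writes the hazard as a linear combination of covariates whose coefficients are unknown functions of time. The integrated coefficients can be estimated at rate $n^{-1/2}$, and the smallest attainable asymptotic covariance is known (Greenwood and Wefelmeyer, 1991; Huffer and McKeague, 1991).

In Bayesian survival analysis, the neutral to the right priors of Doksum (1974) combine two useful properties. Their posterior under right censoring is explicit (Ferguson and Phadia, 1979). For suitable Lévy intensities it is also asymptotically Gaussian and efficient (Kim and Lee, 2004). Both properties carry over to proportional hazards regression (Kim and Lee, 2003; Kim, 2006). Castillo and van der Pas (2021) and Ning and Castillo (2024) prove Gaussian limits for histogram priors in the one-sample and Cox models.

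Riva-Palacio et al. (2022), henceforth RLG, introduced the generalized additive neutral to the right regression (GANTR) model
$$
\mathbb P[Y>t\mid \mu,X]=\exp\{-f_1(\beta,X)\mu_1(0,t]-\dots-f_d(\beta,X)\mu_d(0,t]\},\tag{1}
$$
where $\mu=(\mu_1,\dots,\mu_d)$ is a vector of completely random measures (VCRM). It contains the multiple-sample models of Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018). The main theorem of RLG gives the first of the two properties. Under a differentiability and growth condition on the Lévy intensity, the posterior is a tilted VCRM plus independent jumps at the exact observations.

In this paper we enlarge the class of priors covered by that theorem, so that both properties can hold together. There are three results.

* Theorem 1 characterizes the posterior for mixtures of VCRMs with a common location measure. It allows a drift and needs no regularity condition.
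* Theorem 2 and Corollary 2 show that the original class is too small. Unless the model is stratified, there are two sampling distributions with constant hazards, one with covariate dependent censoring, whose expected posterior error probabilities sum to at least one. This holds for every VCRM prior and every sample size.
* Theorem 3, the main result, gives priors in the larger class whose explicit posteriors satisfy an efficient functional Bernstein–von Mises theorem. Smoothness is needed only for the ratios of the hazard coefficients. Any Hölder exponent suffices if the prior may depend on $n$, and a single prior works for all nonconstant Lipschitz ratios.

The last two results take $\beta$ as given, as the theorem of RLG does. They assume bounded regression functions, a design of full rank at a finite horizon, and coefficients bounded away from zero and infinity.

Theorem 1 is proved by Poisson calculus in the manner of James (2006), and we claim no novelty for that method. Hjort (2003, Section 7) proposed beta process priors for the additive model. Timková (2014) studied piecewise constant priors for it by simulation. As we recall it, Hjort and Timková also observed inconsistency under independent beta process priors, in unpublished work that we have not seen. We therefore claim no priority for the inconsistency of particular priors. RLG discuss asymptotics in a supplement, which we have not seen and do not use.

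Our construction draws on several earlier ideas. Kalbfleisch (1978) showed that integrating out a gamma process leads approximately to a partial likelihood. Riva-Palacio et al. (2024) let the score distribution of a compound random measure change at a fixed time. Castillo and van der Pas (2021) use nearly $\sqrt n$ bins to cover all Hölder exponents, and Castillo and Rousseau (2015) treat a random number of bins by conditioning on it. To our knowledge, neither an impossibility result for all VCRM priors nor an efficient Bernstein–von Mises theorem was previously available for the nonparametric additive model.

Section 2 defines the priors and Section 3 the model. Section 4 gives the exact posterior, Section 5 its large sample form, and Section 6 concludes. All proofs are in the supplementary material after the references.

## 2 Preliminaries

Let $d\ge2$, $\mathbb R_+=[0,\infty)$ and $\Delta=\{\theta\in\mathbb R_+^d:\sum_l\theta_l=1\}$. We abbreviate $\mu(0,t]$ to $\mu(t)$.

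**Definition 1.** A VCRM is a vector of $d$ random measures on $(0,\infty)$, finite on bounded sets and without fixed atoms, whose values on disjoint sets are independent.

A VCRM is the sum of a deterministic drift and Poisson jumps (see Kingman, 1967, for $d=1$):
$$
\mu(dt)=b_t\,\kappa(dt)+\sum_l s_l\,\delta_{y_l}(dt).
$$
Here $\kappa$ is non-atomic and finite on bounded sets, $b_t\in\mathbb R_+^d$, and $\{(s_l,y_l)\}$ is a Poisson process on $(\mathbb R^d_+\setminus\{0\})\times(0,\infty)$ with Lévy intensity $\nu(ds,dt)=\rho_t(ds)\kappa(dt)$. The factorization is no restriction: take for $\kappa$ the total drift plus $\int\min(\|s\|,1)\,\nu(ds,\cdot)$, and disintegrate. We call $\kappa$ the location measure and set
$$
\varphi_t(u)=\langle b_t,u\rangle+\int(1-e^{-\langle u,s\rangle})\rho_t(ds).
$$

**Definition 2.** Let $\xi$ have law $P_0$ on a Borel space. We call $\mu$ a *mixed VCRM* if, given $\xi$, it is a VCRM with jointly measurable characteristics $b_{\xi,t}$ and $\rho_{\xi,t}$ and with a location measure $\kappa$ that does not depend on $\xi$.

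Let $G=\sum_l z_l\delta_{y_l}$ be the gamma process with Lévy intensity $\gamma z^{-1}e^{-\alpha z}\,dz\,dt$, where $\alpha,\gamma>0$. Let $W_l$ be i.i.d. copies of a score vector $W\in\mathbb R^d_+\setminus\{0\}$ whose coordinates have positive finite means. Then $\sum_l W_lz_l\delta_{y_l}$ is a compound random measure (CoRM) in the sense of Griffin and Leisen (2017). We call it a *gamma CoRM*. RLG use such a prior in their data analyses. Our construction makes neighboring jumps share their score.

**Definition 3.** Let $\pi$ be a positive Lipschitz density on $\Delta$, and let $K$ be a fixed or random positive integer. Given $K$, let $\theta_1,\dots,\theta_K$ be i.i.d. from $\pi$, and put $\theta(t)=\theta_k$ on $I_k=((k-1)/K,k/K]$. With $G$ independent of these variables, the *step CoRM* on $(0,1]$ is
$$
\mu(dt)=\theta(t)\,G(dt).
$$

This is a mixed VCRM with $\xi=(K,\theta_1,\dots,\theta_K)$.

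## 3 Survival regression model

Write $V_i=(f_1(\beta,X_i),\dots,f_d(\beta,X_i))\in\mathbb R^d_+\setminus\{0\}$.

**Definition 4.** In the *mixed GANTR model*, $\mu$ is a mixed VCRM. Given $\xi$, $\mu$ and the covariates, the survival times $Y_1,\dots,Y_n$ are independent with
$$
\mathbb P[Y_i>t\mid\xi,\mu]=e^{-\langle V_i,\mu(t)\rangle}.\tag{2}
$$

The censoring times $C_i$ are finite. Given the covariates, they are independent of $(\xi,\mu,Y_1,\dots,Y_n)$. The data $\mathcal D$ consist of the covariates, $T_i=\min(Y_i,C_i)$ and $J_i=1\{Y_i\le C_i\}$. In Proposition 1 and Theorem 1, $\beta$ may be a component of $\xi$. Elsewhere it is fixed.

We call the model *stratified* if every possible value of $V$ has exactly one nonzero coordinate. It is then a proportional hazards model within each of $d$ separate groups. Under a step CoRM, $G$ plays the part of a baseline and $\langle V,\theta(t)\rangle$ that of a relative risk which changes over time. In particular, survival curves can cross.

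## 4 Posterior characterization

Let $t_1<\dots<t_p$ be the distinct exact observations, and let $D_j=\{i:T_i=t_j,\ J_i=1\}$. Put
$$
H_i(t)=1\{T_i\ge t\},\qquad R(t)=\sum_{i=1}^nH_i(t)V_i,\qquad R_j=R(t_j)-\sum_{i\in D_j}V_i.
$$
Define measures on $\mathbb R_+^d$ by
$$
Q_{\xi,j}(ds)=e^{-\langle R_j,s\rangle}\prod_{i\in D_j}\big(1-e^{-\langle V_i,s\rangle}\big)\rho_{\xi,t_j}(ds)+\sum_{i=1}^n1\{D_j=\{i\}\}\langle V_i,b_{\xi,t_j}\rangle\,\delta_0(ds).
$$

We begin with the likelihood of $\xi$.

**Proposition 1.** *Condition on $\xi$, the covariates and the censoring times. On the event that the successive sets of exact observations are $D_1,\dots,D_p$, the vector $(t_1,\dots,t_p)$ has density*
$$
L(\xi)=\exp\Big\{-\int\varphi_{\xi,t}(R(t))\,\kappa(dt)\Big\}\prod_{j=1}^pQ_{\xi,j}(\mathbb R_+^d)
$$
*with respect to $\kappa^p$, on the set of increasing times compatible with the censoring times.*

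**Theorem 1.** *In the mixed GANTR model, the posterior law of $\xi$ is proportional to $L(\xi)P_0(d\xi)$. Given $\xi$ and $\mathcal D$, the measure $\mu$ is distributed as*
$$
\mu^\circ+\sum_{j=1}^pM_j\delta_{t_j},
$$
*where*

*i) $\mu^\circ$ is a VCRM with drift $b_{\xi,t}\kappa(dt)$ and Lévy intensity $e^{-\langle R(t),s\rangle}\rho_{\xi,t}(ds)\kappa(dt)$;*

*ii) $M_j$ has law proportional to $Q_{\xi,j}$;*

*iii) $\mu^\circ,M_1,\dots,M_p$ are independent.*

Theorem 1 of RLG is the case in which $\xi$ is degenerate, there is no drift, and the Lévy intensity has a density satisfying their Condition 1. Their theorem does not cover the step CoRM even conditionally on $\xi$, since $\rho_{\xi,t}$ is then carried by a ray. For that prior, with $\mathcal E=\{i:J_i=1\}$, Theorem 1 reads as follows.

**Corollary 1.** *Take a step CoRM prior. Suppose that all $T_i\le1$ and that the exact observations are distinct. For $\theta\in\Delta$ let*
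$$
L_k(\theta)=\exp\Big\{-\gamma\int_{I_k}\log\Big(1+\frac{\langle R(t),\theta\rangle}{\alpha}\Big)dt\Big\}\prod_{i\in\mathcal E,\,T_i\in I_k}\gamma\log\Big(1+\frac{\langle V_i,\theta\rangle}{\alpha+\langle R(T_i)-V_i,\theta\rangle}\Big).
$$
*The posterior probability of $K$ is proportional to its prior probability times $\prod_k\int L_k\pi$. Given $K$, the $\theta_k$ are independent with densities proportional to $L_k\pi$. Given also $\theta(\cdot)$,*
$$
\mu(dt)\overset{d}{=}\theta(t)\Big\{G^\circ(dt)+\sum_{i\in\mathcal E}\frac{E_i}{U_i}\,\delta_{T_i}(dt)\Big\}.\tag{3}
$$
*Here $G^\circ$ has Lévy intensity $\gamma z^{-1}e^{-(\alpha+\langle R(t),\theta(t)\rangle)z}\,dz\,dt$, and $E_i$ is standard exponential. The variable $U_i$ has density proportional to $1/u$ between $\alpha+\langle R(T_i)-V_i,\theta(T_i)\rangle$ and $\alpha+\langle R(T_i),\theta(T_i)\rangle$. All of these are conditionally independent.*

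For a given $K$, the only nonstandard ingredients are thus $K$ separate densities of dimension $d-1$.

## 5 Asymptotic behavior

We now study the posterior of Theorem 1 when the data come from a fixed distribution. The end of follow-up is scaled to 1.

**Condition A.** The triples $(V_i,Y_i,C_i)$ are i.i.d., $V$ is bounded and nonzero, and $0<C\le1$. Given $V$, the times $Y$ and $C$ are independent and $Y$ has hazard $\langle V,a_0(t)\rangle$ on $[0,1]$. The coordinates of $a_0$ are measurable and bounded away from zero and infinity. The matrix $\mathbb E[H(1)VV^\top]$ is nonsingular.

Put
$$
A_0(t)=\int_0^ta_0(s)\,ds,\qquad r(t)=\mathbb E[H(t)V],\qquad \|x\|_\infty=\sup_{t\le1}\|x(t)\|.
$$
We write $\Pi(\cdot\mid\mathcal D)$ for the posterior in Theorem 1. We consider only priors for which it is defined, meaning that $0<\int L\,dP_0<\infty$ almost surely under the sampling distributions in question. The posterior is *consistent* if $\Pi(\|\mu-A_0\|_\infty>\epsilon\mid\mathcal D)\to0$ in probability for every $\epsilon>0$.

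### 5.1 VCRM priors

**Theorem 2.** *Let $V$ be bounded and nonzero, with $\mathbb E[VV^\top]$ nonsingular. Suppose that the closed convex cone generated by its support is a proper subset of $\mathbb R_+^d$. Then there exist $\epsilon>0$ and two distributions $P,P'$ satisfying Condition A, with this law of $V$ and with constant coefficients $a,a'$, such that*
$$
\mathbb E_P\,\Pi(\|\mu(1)-a\|\ge\epsilon\mid\mathcal D)+\mathbb E_{P'}\,\Pi(\|\mu(1)-a'\|\ge\epsilon\mid\mathcal D)\ \ge\ 1
$$
*for every $n$ and every VCRM prior. Under $P'$ there is no censoring before time 1. Under $P$ the censoring hazard before time 1 is constant in time and linear in $V$.*

The cone assumption holds whenever one regression function is bounded by a multiple of another. Examples are models with an intercept, and $f_l=e^{\langle\beta_l,X\rangle}$ with bounded $X$. The prior may be non-homogeneous and may depend on $n$.

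For gamma CoRMs we can identify the limit of the posterior, and the failure occurs without censoring before time 1.

**Proposition 2.** *Assume Condition A and take a gamma CoRM prior. Put*
$$
\chi(r,v)=\frac{\mathbb E[W\langle v,W\rangle/\langle r,W\rangle^2]}{\mathbb E[\langle v,W\rangle/\langle r,W\rangle]},\qquad A^*(t)=\int_0^t\mathbb E\big[H(s)\langle V,a_0(s)\rangle\,\chi(r(s),V)\big]ds.
$$
*Then $\Pi(\|\mu-A^*\|_\infty>\epsilon\mid\mathcal D)\to0$ in probability for every $\epsilon>0$. If all coordinates of $W$ are positive and $C\equiv1$, then $A^*\ne A_0$ for all constant $a_0$ outside a proper linear subspace.*

**Corollary 2.** *Suppose that the set $\mathcal V$ of possible values of $V$ is bounded and spans $\mathbb R^d$. There is a sequence of VCRM priors that is consistent under every distribution satisfying Condition A with $V\in\mathcal V$ if and only if the model is stratified. The same is true if only constant $a_0$ are considered.*

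### 5.2 Step CoRM priors

Write $a_0(t)=\lambda_0(t)\theta_0(t)$ with $\theta_0(t)\in\Delta$, and let $\omega(x)=\sup_{|s-t|\le x}\|\theta_0(s)-\theta_0(t)\|$. Define
$$
\mathcal I(t)=\mathbb E\Big[\frac{H(t)VV^\top}{\langle V,a_0(t)\rangle}\Big],\qquad\Sigma(t)=\int_0^t\mathcal I(s)^{-1}ds.
$$
Let $\mathbb B$ be the continuous centered Gaussian process with independent increments and $\operatorname{Cov}\mathbb B(t)=\Sigma(t)$. This is the efficient limit law for estimators of $A_0$ in the additive model (Greenwood and Wefelmeyer, 1991).

Let $\hat\mu_n$ be the posterior mean of $\mu$. We say that the *efficient Bernstein–von Mises property* holds if
$$
\sqrt n(\hat\mu_n-A_0)\Rightarrow\mathbb B\quad\text{and}\quad d_{BL}\Big(\mathcal L\big(\sqrt n(\mu-\hat\mu_n)\mid\mathcal D\big),\mathcal L(\mathbb B)\Big)\to0\ \text{ in probability}.\tag{4}
$$
Here $\Rightarrow$ is weak convergence in the Skorokhod space $D([0,1],\mathbb R^d)$, and $d_{BL}$ is the bounded Lipschitz distance on that space.

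**Theorem 3.** *Assume Condition A and take a step CoRM prior.*

*i) Let $K=K_n$ be deterministic, with*
$$
K_n\to\infty,\qquad K_n/\sqrt n\to0,\qquad \sqrt n\,\omega(1/K_n)/K_n\to0.
$$
*Then (4) holds. In particular, $K_n=\lceil\sqrt n/\log n\rceil$ gives (4) whenever $\omega(x)\log(1/x)\to0$ as $x\to0$, and so whenever $\theta_0$ is Hölder continuous of some positive order.*

*ii) Let $K$ have prior probabilities proportional to $e^{-K}$ on $\{1,2,4,8,\dots\}$, and let $\theta_0$ be Lipschitz. Then $\mathbb E[\|\mu-A_0\|_\infty\mid\mathcal D]=O_P(n^{-1/2})$. If $\theta_0$ is not constant, then (4) holds.*

No smoothness is required of $\lambda_0$. The censoring law may have atoms and may depend on $V$. Both parts give contraction at rate $n^{-1/2}$ under the two distributions of Theorem 2.

**Corollary 3.** *Suppose that (4) holds. Fix $v\in\mathbb R^d\setminus\{0\}$ and $\epsilon\in(0,1)$. Let $c_n$ be the posterior $(1-\epsilon)$-quantile of $\|\langle v,\mu-\hat\mu_n\rangle\|_\infty$. Then*
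$$
\mathbb P\big[\|\langle v,A_0-\hat\mu_n\rangle\|_\infty\le c_n\big]\to1-\epsilon.
$$

Taking for $v$ the regression vector of a new individual gives a credible band for the survival curve with asymptotically exact coverage.

## 6 Conclusions

Under a VCRM prior and without ties, changing a censored observation into an exact one can only increase each coordinate of $\mu$. In a general additive model, additional failures in one group may be evidence that a coefficient is smaller. This conflict is the source of Theorem 2. Sharing a random score between neighboring jumps removes it, keeps the posterior explicit, and gives efficiency under the conditions of Theorem 3.

Several questions remain open. We have not treated asymptotics with unknown $\beta$, with vanishing coefficients or on an unbounded horizon. We have not shown that the conditions on $K_n$ are necessary. For the prior in Theorem 3 ii) and constant $\theta_0$, we obtain the rate but not the limit law.

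## References

Aalen, O. O. (1980). A model for nonparametric regression analysis of counting processes. Lecture Notes in Statistics, 2, 1–25.

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. The Annals of Statistics, 43, 2353–2383.

Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis. The Annals of Statistics, 49, 3559–3582.

Cox, D. R. (1972). Regression models and life-tables. Journal of the Royal Statistical Society, Series B, 34, 187–220.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. The Annals of Probability, 2, 183–201.

Epifani, I. and Lijoi, A. (2010). Nonparametric priors for vectors of survival functions. Statistica Sinica, 20, 1455–1484.

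Ferguson, T. S. and Phadia, E. G. (1979). Bayesian nonparametric estimation based on censored data. The Annals of Statistics, 7, 163–186.

Greenwood, P. E. and Wefelmeyer, W. (1991). Efficient estimating equations for nonparametric filtered models. In *Statistical Inference in Stochastic Processes*, 107–141. Marcel Dekker.

Griffin, J. and Leisen, F. (2017). Compound random measures and their use in Bayesian nonparametrics. Journal of the Royal Statistical Society, Series B, 79, 525–545.

Hjort, N. L. (2003). Topics in nonparametric Bayesian statistics. In *Highly Structured Stochastic Systems*. Oxford University Press. arXiv:2605.20817.

Huffer, F. W. and McKeague, I. W. (1991). Weighted least squares estimation for Aalen's additive risk model. Journal of the American Statistical Association, 86, 114–129.

James, L. F. (2006). Poisson calculus for spatial neutral to the right processes. The Annals of Statistics, 34, 416–440.

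Kalbfleisch, J. D. (1978). Non-parametric Bayesian analysis of survival time data. Journal of the Royal Statistical Society, Series B, 40, 214–221.

Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. The Annals of Statistics, 34, 1678–1700.

Kim, Y. and Lee, J. (2003). Bayesian analysis of proportional hazard models. The Annals of Statistics, 31, 493–511.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. The Annals of Statistics, 32, 1492–1512.

Kingman, J. (1967). Completely random measures. Pacific Journal of Mathematics, 21, 59–78.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Ning, B. Y.-C. and Castillo, I. (2024). Bayesian multiscale analysis of the Cox model. Bernoulli, 30, 1525–1554.

Riva-Palacio, A. and Leisen, F. (2018). Bayesian nonparametric estimation of survival functions with multiple-samples information. Electronic Journal of Statistics, 12, 1330–1357.

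Riva-Palacio, A., Leisen, F. and Griffin, J. (2022). Survival regression models with dependent Bayesian nonparametric priors. Journal of the American Statistical Association, 117, 1530–1539. Numbering refers to the manuscript of November 17, 2020.

Riva-Palacio, A., Lijoi, A. and Leisen, F. (2024). Restricted mean survival times for comparing grouped survival data: a Bayesian nonparametric approach. arXiv:2407.11614.

Timková, J. (2014). Bayesian nonparametric estimation of hazard rate in monotone Aalen model. Kybernetika, 50, 849–868.

## Supplementary material

### A.1 Proofs for Section 4

**Proof of Proposition 1 and Theorem 1.** Condition on $\xi$, the covariates and the censoring times, and drop $\xi$ from the notation.

Mark each jump $(s,t)$ of $\mu$ with a set $S\subset\{1,\dots,n\}$ that contains each $i$ independently with probability $1-e^{-\langle V_i,s\rangle}$. For each $i$, add independent Poisson points $(0,t,\{i\})$ with intensity $\langle V_i,b_t\rangle\kappa(dt)$. The result is a Poisson process $\mathcal N$ with intensity $\Lambda=\Lambda_t(ds,S)\kappa(dt)$, where
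$$
\Lambda_t(ds,S)=\prod_{i\in S}(1-e^{-\langle V_i,s\rangle})\prod_{i\notin S}e^{-\langle V_i,s\rangle}\rho_t(ds)+\sum_i1\{S=\{i\}\}\langle V_i,b_t\rangle\delta_0(ds).
$$
The points with $S\neq\emptyset$ are finite in number on bounded time intervals, and their times are distinct. Let $Y_i$ be the first time of a point whose mark contains $i$. Given $\mu$, the $Y_i$ are independent and satisfy (2), so this construction realizes the model.

Fix $D_1,\dots,D_p$ and times $\mathbf t=(t_1,\dots,t_p)$ compatible with the censoring times. These determine the risk sets $\mathcal R(t)=\{i:T_i\ge t\}$ and the set
$$
B_{\mathbf t}=\{(s,t,S):S\cap\mathcal R(t)\ne\emptyset\}.
$$
The data take the given value exactly when $\mathcal N$ has $p$ points in $B_{\mathbf t}$, the $j$th of them at time $t_j$ and with $S\cap\mathcal R(t_j)=D_j$. Summing $\Lambda_t$ over marks gives three facts:

* $\Lambda(B_{\mathbf t})=\int\varphi_t(R(t))\kappa(dt)$;
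* the sum over $S\cap\mathcal R(t)=\emptyset$ equals $e^{-\langle R(t),s\rangle}\rho_t(ds)$ on $\{s\neq0\}$;
* at time $t_j$, the sum over $S\cap\mathcal R(t_j)=D_j$ equals $Q_j(ds)$.

The multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for $F\ge0$,
$$
\mathbb E\sum_{x_1,\dots,x_p\in\mathcal N\text{ distinct}}F\Big(x,\mathcal N-\sum_j\delta_{x_j}\Big)=\int\mathbb EF(x,\mathcal N)\,\Lambda^p(dx).
$$
The event $\mathcal N(B_{\mathbf t})=0$ has probability $e^{-\Lambda(B_{\mathbf t})}$ and is independent of the points outside $B_{\mathbf t}$. Hence, for measurable $F\ge0$,
$$
\mathbb E\big[F(\mu,\mathbf t);D_1,\dots,D_p\big]=\int\kappa^p(d\mathbf t)\,e^{-\Lambda(B_{\mathbf t})}\int\mathbb EF\Big(\mu^\circ+\sum_js_j\delta_{t_j},\mathbf t\Big)\prod_jQ_j(ds_j).
$$
This proves Proposition 1 and gives the law of $\mu$ given $\xi$ and the data. Since $\kappa$ does not depend on $\xi$, Bayes' formula gives the law of $\xi$. These laws involve the censoring times only through $\mathcal D$, so they are also the conditional laws given $\mathcal D$. ∎

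**Proof of Corollary 1.** Here $\rho_{\xi,t}$ is the image of $\gamma z^{-1}e^{-\alpha z}dz$ under $z\mapsto z\theta(t)$. Thus $\varphi_{\xi,t}(u)=\gamma\log(1+\langle u,\theta(t)\rangle/\alpha)$. Let $u_-<u_+$ be the endpoints stated for $U_i$. In the variable $z$, the measure $Q$ at $T_i$ has density
$$
\gamma z^{-1}(e^{-u_-z}-e^{-u_+z})=\gamma\int_{u_-}^{u_+}ue^{-uz}\,\frac{du}{u}.\tag{5}
$$
Its mass is $\gamma\log(u_+/u_-)$, and after normalization it is the law of $E_i/U_i$. ∎

### A.2 Proofs for Section 5.1

**Proof of Theorem 2.** Some canonical basis vector $e_l$ lies outside the cone. By separation, there is $u\in\mathbb R^d$ with $u_l<0$ and $\langle V,u\rangle\ge0$ almost surely. Choose $a$ so that $a$ and $a'=a+u$ have positive coordinates.

Under $P'$, let $Y$ have hazard $\langle V,a'\rangle$ and let $C=1$. Under $P$, let $Y$ have hazard $\langle V,a\rangle$, and let $C$ be the minimum of 1 and an exponential time with rate $\langle V,u\rangle$. Both distributions satisfy Condition A.

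Under both, given $V$, the time $T$ is the minimum of 1 and an exponential time with rate $\langle V,a'\rangle$. Under $P'$ every $T_i<1$ is exact. We can therefore couple the two samples so that the pairs $(T_i,V_i)$ coincide and $J_i\le J_i'$ for all $i$.

The times $T_i<1$ are almost surely distinct. By Theorem 1 with degenerate $\xi$, the law of $\mu^\circ$ and the law of the jump at an exact observation then depend only on the pairs $(T_i,V_i)$. So a posterior draw for the second sample is obtained from one for the first by adding independent jumps in $\mathbb R_+^d$. Consequently
$$
\mathbb E_{P'}\Pi(\mu_l(1)>x\mid\mathcal D)\ge\mathbb E_P\Pi(\mu_l(1)>x\mid\mathcal D)\quad\text{for all }x.
$$
Since $a'_l<a_l$, the claim follows with $x=(a_l+a_l')/2$ and $\epsilon=|u_l|/2$. ∎

From now on, $c$ and $C$ denote positive constants that depend only on the sampling distribution and on $\alpha$, $\gamma$, $\pi$ or the law of $W$. Put $\bar R=R/n$ and
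$$
\Omega_n=\Big\{\frac1n\sum_iH_i(1)V_iV_i^\top\succeq\tfrac12\mathbb E[H(1)VV^\top]\Big\}.
$$
Chebyshev's inequality gives $\mathbb P(\Omega_n^c)\le C/n$. As $V$ is bounded, there is $c_*\in(0,\frac12\min_lr_l(1)]$ such that, on $\Omega_n$, all coordinates of $\bar R(t)$ lie in $[c_*,C]$ for $t\le1$.

**Proof of Proposition 2.** Work on $\Omega_n$ with $n$ large. The posterior mean of $\mu^\circ(1)$ is
$$
\gamma\int_0^1\mathbb E_W\Big[\frac W{\alpha+\langle R(t),W\rangle}\Big]dt=O(1/n).
$$
Apply (5) conditionally on the score. It shows that the jump at an exact observation $T_i$ has norm at most $C/n$ times a standard exponential variable. The posterior variances of the jumps therefore sum to $O(1/n)$. It also shows that the mean of this jump is
$$
\frac{\mathbb E_W\int_0^1W\langle V_i,W\rangle\,(\alpha+\langle R(T_i)-yV_i,W\rangle)^{-2}\,dy}{\mathbb E_W\int_0^1\langle V_i,W\rangle\,(\alpha+\langle R(T_i)-yV_i,W\rangle)^{-1}\,dy}.
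$$

Multiply the numerator by $n^2/\|V_i\|$ and the denominator by $n/\|V_i\|$. Both integrands are then bounded by a constant. The denominator is bounded below, because each coordinate of $W$ is positive with positive probability. The Glivenko–Cantelli theorem gives $\|\bar R-r\|_\infty\to0$. By dominated convergence, $n$ times the mean jump is $\chi(r(T_i),V_i)+o(1)$, uniformly in $i$.

By the law of large numbers, $n^{-1}\sum_iJ_i1\{T_i\le t\}\chi(r(T_i),V_i)\to A^*(t)$. So the posterior of $\mu(t)$ concentrates at $A^*(t)$ for each $t$. Monotonicity of $\mu$ and continuity of $A^*$ make this uniform in $t$.

For the last claim, let $a_0\equiv a$. The right derivative of $A^*$ at 0 is $\mathbb E[\chi(\mathbb EV,V)V^\top]a$. This matrix does not depend on $a$, and all its entries are positive. As $d\ge2$, it is not the identity, so its fixed vectors form a proper subspace. ∎

**Proof of Corollary 2.** Suppose that some $v\in\mathcal V$ has two nonzero coordinates. Extend $v$ to a basis contained in $\mathcal V$, and let $V$ be uniform on this basis. A set of $d$ vectors generates $\mathbb R^d_+$ only if it has one vector on each axis, so Theorem 2 applies.

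Suppose instead that the model is stratified. Take the gamma CoRM with $W$ uniform on $\{e_1,\dots,e_d\}$. For $v$ on the $l$th axis we have $\chi(r,v)=e_l/r_l$. Hence $A^*=A_0$ in Proposition 2. ∎

### A.3 The posterior of the direction on one interval

Assume Condition A. Let $N_i(t)=J_i1\{T_i\le t\}$. The processes $\tilde N_i(t)=N_i(t)-\int_0^tH_i\langle V_i,a_0\rangle\,ds$ are orthogonal martingales. Define
$$
\psi_i(t)=\frac{\mathcal I(t)^{-1}V_i}{\langle V_i,a_0(t)\rangle},\qquad\hat A(t)=A_0(t)+\frac1n\sum_i\int_0^t\psi_i\,d\tilde N_i.
$$

Fix $K\le\sqrt n$, and write $m=n/K$, $\tau_k=k/K$ and $\omega=\omega(1/K)$. All $O(\cdot)$ terms below are uniform in $n$, $K$, $k$ and $t$. Expectation and covariance under the posterior given $K$ are denoted by $\mathbb E^*$ and $\operatorname{Cov}^*$. For integrands $F=(F_i(t))$ we put
$$
N_k[F]=\sum_i\int_{I_k}F_i\,dN_i,\qquad\tilde N_k[F]=\sum_i\int_{I_k}F_i\,d\tilde N_i.
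$$

**Local quantities.** Let
$$
\lambda_k=K\int_{I_k}\lambda_0,\qquad\bar\theta_k=\frac K{\lambda_k}\int_{I_k}a_0,\qquad q_k=\frac1n\#\{i:\tau_{k-1}\le T_i<\tau_k\},
$$
and let $\bar\theta(\cdot)$ be the step function with values $\bar\theta_k$. Then $\sum_kq_k\le1$, the coordinates of $\bar\theta_k\in\Delta$ are at least $c$, and
$$
\|\theta_0-\bar\theta_k\|\le\omega\ \text{ on }I_k,\qquad\int_{I_k}\lambda_0(\theta_0-\bar\theta_k)=0.\tag{6}
$$
For $t\in I_k$ define
$$
g_i=\frac{V_i}{\langle V_i,\bar\theta_k\rangle}-\frac{\bar R}{\langle\bar R,\bar\theta_k\rangle},\qquad g_i^{(2)}=\frac{V_iV_i^\top}{\langle V_i,\bar\theta_k\rangle^2}-\frac{\bar R\bar R^\top}{\langle\bar R,\bar\theta_k\rangle^2},
$$
$$
\hat\Gamma=\frac1n\sum_i\frac{H_iV_iV_i^\top}{\langle V_i,\bar\theta_k\rangle},\qquad\hat S=\hat\Gamma-\frac{\bar R\bar R^\top}{\langle\bar R,\bar\theta_k\rangle}.
$$
Direct calculation gives $\hat\Gamma\bar\theta_k=\bar R$ and
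$$
\sum_iH_i\langle V_i,\bar\theta_k\rangle g_i=0,\qquad\sum_iH_i\langle V_i,\bar\theta_k\rangle g_ig_i^\top=\sum_iH_i\langle V_i,\bar\theta_k\rangle g^{(2)}_i=n\hat S.\tag{7}
$$
The population counterparts at $\tau_k$ are
$$
\Gamma_k=\mathbb E\hat\Gamma(\tau_k),\qquad r_k=r(\tau_k)=\Gamma_k\bar\theta_k,\qquad P_k=\mathrm{Id}-\frac{\bar\theta_kr_k^\top}{\langle r_k,\bar\theta_k\rangle},\qquad S_k=\Gamma_kP_k.
$$

Let $\mathcal T=\{h\in\mathbb R^d:\sum_lh_l=0\}$. On $\Omega_n$ the eigenvalues of $\hat\Gamma$ lie in $[c,C]$. The angle between $\mathcal T$ and any vector of $\Delta$ is bounded away from zero. Hence
$$
h^\top\hat Sh=\min_{x\in\mathbb R}(h-x\bar\theta_k)^\top\hat\Gamma(h-x\bar\theta_k)\ge c\|h\|^2,\qquad h\in\mathcal T.\tag{8}
$$
The same bounds hold for $\Gamma_k$ and $S_k$.

**An averaging identity.** Let $F_i(t)=F(V_i,\bar R(t))$, where $F$ is bounded and uniformly Lipschitz in its second argument on $[c_*,C]^d$. On $\Omega_n$,
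$$
N_k[F]=\tilde N_k[F]+\int_{I_k}\lambda_0\sum_iH_i\langle V_i,\bar\theta_k\rangle F_i\,dt+O(m\omega q_k).\tag{9}
$$
To see this, take $F$ scalar. The remainder equals $n\int_{I_k}\lambda_0\langle\Psi,\theta_0-\bar\theta_k\rangle\,dt$ with $\Psi=n^{-1}\sum_iH_iF_iV_i$. By (6) we may replace $\Psi(t)$ by $\Psi(t)-\Psi(\tau_k)$, which is $O(q_k)$. This proves (9).

The factor $q_k$ in (9) is what makes the total approximation bias of order $\omega/K$, whatever the censoring law.

**Stochastic errors.** We set every integrand that involves $\bar R$ to zero at times when a coordinate of $\bar R$ is below $c_*$. The integrands are then bounded and predictable, and they are unchanged on $\Omega_n$. Let
$$
\eta_k=m^{-1/2}+\|\hat\Gamma(\tau_k)-\Gamma_k\|+\frac1m\max_F\sup_{t\in I_k}\Big\|\sum_i\int_{\tau_{k-1}}^tF_i\,d\tilde N_i\Big\|,
$$
where $F$ ranges over $1$, $1/\langle\bar R,\bar\theta_k\rangle$, $g$, $gg^\top$, $g^{(2)}$ and $\psi$.

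These martingales have bounded jumps and predictable variation at most $Cm$. The Burkholder–Rosenthal inequality, $\mathbb E\sup|M|^4\le C(\mathbb E\langle M\rangle^2+\mathbb E\sup|\Delta M|^4)$, applies to them and to the i.i.d. average $\hat\Gamma(\tau_k)$. It gives
$$
\mathbb E\eta_k^4\le Cm^{-2}.\tag{10}
$$
Put $\varepsilon_k=\eta_k+\omega q_k$ and $\zeta_k=\eta_k+q_k$. For a small constant $\eta_*\le1$, fixed in the proof of Lemma 1, let
$$
\Omega_{n,K}=\Omega_n\cap\{\max_k\eta_k\le\eta_*\}.
$$
By (10), $\mathbb P(\Omega_{n,K}^c)\le C/n+CK/m^2\le C/\sqrt n$.

Finally, define the log partial likelihood on $I_k$ by
$$
\ell_k(\theta)=\sum_{i\in\mathcal E,\,T_i\in I_k}\log\frac{\langle V_i,\theta\rangle}{\langle\bar R(T_i),\theta\rangle}.
$$

**Lemma 1.** *Let $\omega\le\eta_*$. On $\Omega_{n,K}$, for every $k$ and every $\theta\in\Delta$,*
$$
\ell_k(\theta)-\ell_k(\bar\theta_k)\le Cm\varepsilon_k\|\theta-\bar\theta_k\|-cm\|\theta-\bar\theta_k\|^2.\tag{11}
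$$
*The function $\ell_k$ has a maximizer $\hat\theta_k$ on $\Delta$ with $\|\hat\theta_k-\bar\theta_k\|\le C\varepsilon_k$, and*
$$
m\lambda_kP_k(\hat\theta_k-\bar\theta_k)=\Gamma_k^{-1}\tilde N_k[g]+O\big(m(\omega q_k+\varepsilon_k\zeta_k)\big).\tag{12}
$$
*Moreover $\mathbb E^*\|\theta_k-\hat\theta_k\|^4\le Cm^{-2}$, $\ \|\mathbb E^*\theta_k-\hat\theta_k\|\le C/m$, and*
$$
m\lambda_kP_k\operatorname{Cov}^*(\theta_k)P_k^\top=\Gamma_k^{-1}-\frac{\bar\theta_k\bar\theta_k^\top}{\langle r_k,\bar\theta_k\rangle}+O(\zeta_k).\tag{13}
$$

**Proof.** Note that $m^{-1/2}\le\varepsilon_k\le\min(\zeta_k,2\eta_*)$. On $I_k$, the quantities $\hat\Gamma,\bar R,\hat S$ are within $O(\zeta_k)$ of $\Gamma_k,r_k,S_k$. By (7) and (9),
$$
N_k[1]=m\lambda_k\langle r_k,\bar\theta_k\rangle+O(m\zeta_k),\qquad N_k[g]=\tilde N_k[g]+O(m\omega q_k).\tag{14}
$$
Likewise $N_k[gg^\top]$ and $N_k[g^{(2)}]$ both equal $n\int_{I_k}\lambda_0\hat S+O(m\varepsilon_k)$. So both equal $m\lambda_kS_k+O(m\zeta_k)$. By (8), if $\eta_*$ is small, both are at least $cm$ as quadratic forms on $\mathcal T$.

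*Step 1: the global bound.* Let $h=\theta-\bar\theta_k$ and $w=\langle\bar R,\bar\theta_k\rangle/\langle\bar R,\theta\rangle$. Then $w\in[c,C]$, and
$$
x_i:=\frac{\langle V_i,\theta\rangle/\langle\bar R,\theta\rangle}{\langle V_i,\bar\theta_k\rangle/\langle\bar R,\bar\theta_k\rangle}=1+w\langle g_i,h\rangle\in[0,C].\tag{15}
$$
On $[0,C]$ we have $\log x\le x-1-c(x-1)^2$. Therefore
$$
\ell_k(\theta)-\ell_k(\bar\theta_k)\le\langle N_k[wg],h\rangle-c\,h^\top N_k[gg^\top]h.
$$
By (7) and (9), $N_k[wg]=\tilde N_k[wg]+O(m\omega q_k)$. The total variation of $w$ in $t$ is bounded uniformly in $\theta$, so pathwise integration by parts gives $\tilde N_k[wg]=O(m\eta_k)$. This proves (11).

*Step 2: the maximizer.* Since $e^{\ell_k}$ is continuous on $\Delta$, a maximizer $\hat\theta_k$ exists. By (11) it lies within $C\varepsilon_k$ of $\bar\theta_k$.

We have $\nabla\ell_k(\bar\theta_k)=N_k[g]$ and $-\nabla^2\ell_k(\bar\theta_k)=N_k[g^{(2)}]$. The third derivatives are $O(N_k[1])=O(m)$ in a fixed neighborhood of $\bar\theta_k$. So there is a constant $c_0>0$ such that the ball of radius $c_0$ about $\bar\theta_k$ in $\bar\theta_k+\mathcal T$ is interior to $\Delta$, and on that ball $-\nabla^2\ell_k\ge cm$ on $\mathcal T$.

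Take $\eta_*$ so small that $\|\hat\theta_k-\bar\theta_k\|\le c_0/2$, and that outside the ball the first term on the right of (11) is at most half the second in absolute value. At the interior maximizer the gradient is orthogonal to $\mathcal T$. It is also orthogonal to $\hat\theta_k$, because $\ell_k$ is homogeneous of degree zero. Hence $\nabla\ell_k(\hat\theta_k)=0$.

A Taylor expansion of the gradient about $\bar\theta_k$ now gives
$$
m\lambda_kS_k(\hat\theta_k-\bar\theta_k)=N_k[g]+O(m\varepsilon_k\zeta_k).
$$
Multiplying by $\Gamma_k^{-1}$ and using (14) proves (12). Strong concavity inside the ball and (11) outside it give
$$
\ell_k(\theta)-\ell_k(\hat\theta_k)\le-cm\|\theta-\hat\theta_k\|^2,\qquad\theta\in\Delta.\tag{16}
$$

*Step 3: posterior moments.* We have the identity
$$
\log\Big(1+\frac{\langle V_i,\theta\rangle}{\alpha+\langle R(T_i)-V_i,\theta\rangle}\Big)=\frac{\langle V_i,\theta\rangle}{\langle R(T_i),\theta\rangle}\int_0^1\Big(1+\frac{\alpha-y\langle V_i,\theta\rangle}{\langle R(T_i),\theta\rangle}\Big)^{-1}dy.\tag{17}
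$$
Uniformly on $\Delta$, the integral is $1+O(1/n)$ and its gradient is $O(1/n)$. Also $\log(1+\langle R(t),\theta\rangle/\alpha)$ equals $\log n+O(1)$ and has bounded gradient. By Corollary 1, the posterior density of $\theta_k$ is therefore proportional to $e^{\ell_k+\phi_k}$, where $\phi_k$ is Lipschitz on $\Delta$ with constant $C$.

For $u\in\mathcal T$, let $f(u)$ be the ratio of this density at $\hat\theta_k+u/\sqrt m$ to its value at $\hat\theta_k$, with $f=0$ off the simplex. Let $f_0(u)=e^{-u^\top\mathcal Hu/2}$, where $\mathcal H=-\nabla^2\ell_k(\hat\theta_k)/m$. By Step 2, both functions are at most $Ce^{-c\|u\|^2}$. For $\|u\|\le c_0\sqrt m/2$, their logarithms differ by at most $Cm^{-1/2}(\|u\|+\|u\|^3)$. Hence
$$
|f(u)-f_0(u)|\le Cm^{-1/2}(\|u\|+\|u\|^3)e^{-c\|u\|^2}.
$$
For larger $u$ this inequality holds because $m^{-1/2}\|u\|\ge c_0/2$.

It follows that $\sqrt m(\theta_k-\hat\theta_k)$ has bounded fourth moment, mean $O(m^{-1/2})$ and covariance $\mathcal H^-+O(m^{-1/2})$. Here $\mathcal H^-=\mathsf Q(\mathsf Q^\top\mathcal H\mathsf Q)^{-1}\mathsf Q^\top$, and the columns of $\mathsf Q$ are an orthonormal basis of $\mathcal T$. We have $\mathcal H=\lambda_kS_k+O(\zeta_k)$, and both $\mathcal H$ and $\lambda_kS_k$ are at least $c$ on $\mathcal T$. So $\mathcal H^-=\lambda_k^{-1}S_k^-+O(\zeta_k)$.

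It remains to compute $P_kS_k^-P_k^\top$. Given $x\in\mathbb R^d$, let $h=S_k^-P_k^\top x$. The vector $S_kh-P_k^\top x$ is orthogonal to $\mathcal T$. It is also orthogonal to $\bar\theta_k$, since $S_k$ is symmetric and $S_k\bar\theta_k=P_k\bar\theta_k=0$. So it vanishes, and $P_kh=\Gamma_k^{-1}P_k^\top x$. Thus
$$
P_kS_k^-P_k^\top=\Gamma_k^{-1}P_k^\top=\Gamma_k^{-1}-\frac{\bar\theta_k\bar\theta_k^\top}{\langle r_k,\bar\theta_k\rangle},
$$
which proves (13). ∎

### A.4 Linearization of the posterior

Realize the posterior through (3), with the $E_i$ independent of $\theta(\cdot)$. Put $y_i(\theta)=\theta/\langle R(T_i),\theta\rangle$ and
$$
\mathbb X(t)=\frac{\sqrt n}K\sum_{k:\,\tau_k\le t}\lambda_kP_k(\theta_k-\mathbb E^*\theta_k)+\sqrt n\sum_{i\in\mathcal E,\,T_i\le t}(E_i-1)\,y_i(\bar\theta(T_i)).
$$

**Lemma 2.** *Let $K\le\sqrt n$ and $\omega\le\eta_*$. There is a function $\varrho_{n,K}$ of the data with*
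$$
\mathbb E\varrho_{n,K}\le C\Big(\frac K{\sqrt n}+\frac{\sqrt n\,\omega}K+K^{-1/4}\Big)\tag{18}
$$
*such that, on $\Omega_{n,K}$,*
$$
\mathbb E^*\|\sqrt n(\mu-\hat A)-\mathbb X\|_\infty\le\varrho_{n,K},\qquad\|\operatorname{Cov}^*\mathbb X-\Sigma\|_\infty\le\varrho_{n,K}.
$$
*On this event, the summands of $\mathbb X$ are independent and centered under the posterior, and their fourth moments sum to at most $C/K$.*

**Proof.** Call a nonnegative function of the data *small* if its expectation satisfies the bound in (18). By (10),
$$
\mathbb E\sum_k\eta_k^2\le CK/m,\qquad\mathbb E\max_k\eta_k\le CK^{1/4}m^{-1/2}.
$$
Also $\varepsilon_k\zeta_k\le\eta_k^2+2\eta_kq_k+\omega q_k$ and $\sum_kq_k\le1$. Hence
$$
\frac{\sqrt n}K\sum_k(\omega q_k+\varepsilon_k\zeta_k)\qquad\text{and}\qquad\frac{\sqrt n}K\Big(\max_k\varepsilon_k+\omega+K^{1/4}m^{-1/2}\Big)\tag{19}
$$
are small. As $K\le\sqrt n$, so are $\max_k\varepsilon_k$ and $\omega$. We bound each error on $\Omega_{n,K}$ by a small quantity, and take for $\varrho_{n,K}$ the sum of these bounds.

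*Step 1: the jump sizes.* On $\Delta$, the function $y_i$ and its first two derivatives are $O(1/n)$. In (3) we have $\mathbb E^*G^\circ(1)\le C/n$ and $U_i=\langle R(T_i),\theta(T_i)\rangle+O(1)$. Thus
$$
\mu(t)=\sum_{i\in\mathcal E,\,T_i\le t}y_i(\theta(T_i))+\sum_{i\in\mathcal E,\,T_i\le t}(E_i-1)\,y_i(\theta(T_i)),\tag{20}
$$
up to an error whose supremum has posterior mean $O(1/n)$.

Replace $\theta$ by $\bar\theta$ in the second sum. Lemma 1 gives $\mathbb E^*\|\theta_k-\bar\theta_k\|^2\le C\varepsilon_k^2$. By Doob's inequality, applied conditionally on $\theta(\cdot)$, the supremum of the change has posterior mean at most $Cn^{-1/2}\max_k\varepsilon_k$. This yields the second part of $\mathbb X$ with a small error.

*Step 2: complete intervals.* Let $\Phi_k(\theta)=\sum_{i\in\mathcal E,\,T_i\in I_k}y_i(\theta)$. By (9) and (14),
$$
\Phi_k(\bar\theta_k)=\int_{I_k}a_0+\frac1n\tilde N_k\Big[\frac{\bar\theta_k}{\langle\bar R,\bar\theta_k\rangle}\Big]+O\Big(\frac{\omega q_k}K\Big),\qquad\nabla\Phi_k(\bar\theta_k)=\frac{\lambda_kP_k+O(\zeta_k)}K.
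$$
The second derivatives of $\Phi_k$ are $O(1/K)$ on $\Delta$. Expand $\Phi_k(\theta_k)$ about $\bar\theta_k$, and write
$$
\theta_k-\bar\theta_k=(\theta_k-\mathbb E^*\theta_k)+(\hat\theta_k-\bar\theta_k)+O(1/m).
$$
Using (12), we obtain
$$
\Phi_k(\theta_k)=\int_{I_k}a_0+\frac1n\tilde N_k[\psi']+\frac{\lambda_k}KP_k(\theta_k-\mathbb E^*\theta_k)+\mathrm{rem}_k,
$$
where $\mathbb E^*\|\mathrm{rem}_k\|\le C(\omega q_k+\varepsilon_k\zeta_k)/K$ and
$$
\psi_i'=\frac{\bar\theta_k}{\langle\bar R,\bar\theta_k\rangle}+\Gamma_k^{-1}g_i=\frac{\Gamma_k^{-1}V_i}{\langle V_i,\bar\theta_k\rangle}+\frac{\Gamma_k^{-1}(r_k-\bar R)}{\langle\bar R,\bar\theta_k\rangle}.
$$
By (19), $\sqrt n\sum_k\mathbb E^*\|\mathrm{rem}_k\|$ is bounded by a small quantity.

Next we replace $\psi'$ by $\psi$. On $I_k$ we have $\lambda_0(t)\mathcal I(t)=\Gamma_k+O(\omega+\mathbb Eq_k)$ and $r(t)=r_k+O(\mathbb Eq_k)$. Hence
$$
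\|\psi'_i(t)-\psi_i(t)\|\le C\big(\omega+\mathbb Eq_k+\|\bar R(t)-r(t)\|\big).
$$
This also holds where $\psi_i'$ has been set to zero, since $\|\bar R-r\|\ge c_*$ there. We have $\mathbb E\|\bar R(t)-r(t)\|^2\le C/n$ and $\sum_k(\mathbb Eq_k)^2\le1$. Doob's inequality then gives
$$
\mathbb E\Big\|n^{-1/2}\sum_i\int_0^\cdot(\psi'_i-\psi_i)\,d\tilde N_i\Big\|_\infty^2\le C(\omega^2+1/K).
$$
So this supremum is small. The first claim of the lemma is now proved with the supremum restricted to the grid points $\tau_k$.

*Step 3: the incomplete interval.* For $t\in(\tau_{k-1},\tau_k)$ we compare
$$
\sum_{i\in\mathcal E,\ \tau_{k-1}<T_i\le t}y_i(\theta_k)\qquad\text{with}\qquad\hat A(t)-\hat A(\tau_{k-1}).
$$
Replacing $\theta_k$ by $\bar\theta_k$ costs $O(\|\theta_k-\bar\theta_k\|/K)$. The martingale parts of both expressions are then $O(\eta_k/K)$. Their compensators are the integrals over $(\tau_{k-1},t]$ of $\bar\theta_k\langle\bar R,a_0\rangle/\langle\bar R,\bar\theta_k\rangle$ and of $a_0$, and these differ by $O(\omega/K)$. Finally, the fourth moment bound of Lemma 1 gives
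$$
\mathbb E^*\max_k\|\theta_k-\bar\theta_k\|\le C\big(\max_k\varepsilon_k+K^{1/4}m^{-1/2}\big).
$$
After multiplication by $\sqrt n$, all these errors are bounded by a multiple of the second quantity in (19). This proves the first claim.

*Step 4: moments of $\mathbb X$.* Independence follows from Corollary 1. The fourth moments of the summands add up to at most $C(n^2K^{-3}m^{-2}+n^{-1})\le C/K$.

By (13) and (14), the two parts of $\mathbb X$ contribute over $I_k$ the covariances
$$
\frac{\lambda_k}K\Big(\Gamma_k^{-1}-\frac{\bar\theta_k\bar\theta_k^\top}{\langle r_k,\bar\theta_k\rangle}\Big)+O\Big(\frac{\zeta_k}K\Big)\qquad\text{and}\qquad\frac{\lambda_k}K\,\frac{\bar\theta_k\bar\theta_k^\top}{\langle r_k,\bar\theta_k\rangle}+O\Big(\frac{\zeta_k}K\Big).
$$
Their sum is $\int_{I_k}\mathcal I^{-1}+O((\zeta_k+\omega+\mathbb Eq_k)/K)$. An incomplete interval contributes $O(1/K)$. So
$$
\|\operatorname{Cov}^*\mathbb X-\Sigma\|_\infty\le C\big(\max_k\eta_k+\omega+1/K\big),
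$$
which is small. ∎

### A.5 Proofs for Section 5.2

We use Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) in the following form. Consider square integrable martingales on $[0,1]$ that start at zero. Suppose that their predictable covariations converge in probability to $\Sigma(t)$ for each $t$, and that the expected sums of the fourth powers of their jumps tend to zero. Then they converge weakly to $\mathbb B$.

By the law of large numbers and the boundedness of $\psi_i$, this gives
$$
\sqrt n(\hat A-A_0)\Rightarrow\mathbb B.\tag{21}
$$
The theorem also applies to $\mathbb X$ under the posterior. Take any sequence of values of $K$ and of data sets in $\Omega_{n,K}$ along which the hypotheses of Lemma 2 hold, $K\to\infty$ and $\varrho_{n,K}\to0$. By that lemma, and because $\mathbb X$ is centered,
$$
\mathcal L\big(\sqrt n(\mu-\hat A)\mid K,\mathcal D\big)\Rightarrow\mathcal L(\mathbb B),\qquad\sqrt n\,\|\mathbb E^*\mu-\hat A\|_\infty\to0.\tag{22}
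$$

**Proof of Theorem 3 i).** The assumptions imply that $\omega(1/K_n)\to0$, $\mathbb P(\Omega_{n,K_n})\to1$ and $\mathbb E\varrho_{n,K_n}\to0$. Passing to almost surely convergent subsequences shows that (22) holds in probability. Together with (21), this gives (4). ∎

**Proof of Theorem 3 ii).** We first locate the posterior of $K$. For a function $\theta:[0,1]\to\Delta$, let
$$
\ell(\theta)=\sum_{i\in\mathcal E}\log\frac{\langle V_i,\theta(T_i)\rangle}{\langle\bar R(T_i),\theta(T_i)\rangle},\qquad Z(\theta)=e^{\ell(\theta)-\ell(\theta_0)}.
$$
By (17) and the remarks after it, on $\Omega_n$ the likelihood $L$ lies between $cZ(\theta)$ and $CZ(\theta)$, up to a factor that does not depend on $K$ or $\theta$. So, for any set $\mathcal A$ of values of $\xi$,
$$
\Pi(\mathcal A\mid\mathcal D)\le C\int_{\mathcal A}Z\,dP_0\Big/\int Z\,dP_0.\tag{23}
$$

*Step 1: moments of $Z$.* Fix a deterministic $\theta(\cdot)$. Let $x_i(t)$ be the ratio in (15), with $\theta(t)$ and $\theta_0(t)$ in place of $\theta$ and $\bar\theta_k$. Set it to 1 when a coordinate of $\bar R(t)$ is below $c_*$. The arguments for (7) and (8) show that, on $\Omega_n$,
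$$
\sum_iH_i\langle V_i,a_0\rangle(x_i-1)=0,
$$
and that $\sum_iH_i\langle V_i,a_0\rangle(x_i-1)^2$ lies between $cn\|\theta(t)-\theta_0(t)\|^2$ and $Cn\|\theta(t)-\theta_0(t)\|^2$.

Whenever the powers $x_i^\sigma$ are bounded,
$$
\prod_{i\in\mathcal E}x_i(T_i)^\sigma\,\exp\Big\{-\int_0^1\sum_iH_i\langle V_i,a_0\rangle(x_i^\sigma-1)\,dt\Big\}
$$
is the terminal value of a nonnegative local martingale that starts at 1. Its mean is therefore at most 1. We take $\sigma=1,\frac12,-1$ and use
$$
\sqrt x-1\le\frac{x-1}2-c(x-1)^2\ \text{ on }[0,C],\qquad\frac1x-1=-(x-1)+\frac{(x-1)^2}x.
$$
For $\theta=\bar\theta$ the $x_i$ are bounded below. With $\|\cdot\|_2$ the norm of $L^2[0,1]$, we obtain
$$
\mathbb E[Z(\theta);\Omega_n]\le1,\qquad\mathbb E[Z(\bar\theta)^{1/2};\Omega_n]\le e^{-cn\|\bar\theta-\theta_0\|_2^2},\qquad\mathbb E[Z(\bar\theta)^{-1};\Omega_n]\le e^{Cn\omega^2}.\tag{24}
$$
Since $\theta_0$ is Lipschitz, $\omega\le C/K$. The conclusions of Steps 2 to 4 hold with probability tending to one.

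*Step 2: the denominator.* Take $K$ to be the power of two in $[n^{1/3},2n^{1/3})$. By (24) and Markov's inequality, $Z(\bar\theta)\ge e^{-Cn^{1/3}}$. Moving each $\theta_k$ by at most $1/n$ from $\bar\theta_k$ changes $\ell$ by at most $C$. The set of these step functions has prior mass at least $e^{-CK\log n}$. Hence
$$
\int Z\,dP_0\ge e^{-Cn^{1/3}\log n}.
$$

*Step 3: large $K$.* The set $\{K>n^{0.4}\}$ has prior mass at most $Ce^{-n^{0.4}}$. By (24), Fubini's theorem and Markov's inequality, the integral of $Z$ over it is at most $e^{-n^{0.4}/2}$.

*Step 4: small $K$, when $\theta_0$ is not constant.* Let $K_-$ be the power of two in $[n^{0.3},2n^{0.3})$, and use the notation of Section A.3 for $K_-$. The dyadic partitions are nested, so a step function with $K\le K_-$ is also one with $K_-$ steps. By (11) and (10), uniformly over such functions,
$$
\ell(\theta)-\ell(\bar\theta)\le Cm\sum_k\varepsilon_k^2=O_P(K_-+m\omega^2)=O_P(n^{0.3}).
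$$

Choose a coordinate of $\theta_0$ whose oscillation $v$ on $[0,1]$ is positive. Let $v_k$ be its oscillation on the closure of $I_k$, so that $\sum_kv_k\ge v$. At some point of that closure, this coordinate differs from the same coordinate of $\bar\theta_k$ by at least $v_k/2$. By the Lipschitz property, it differs by at least $v_k/4$ on a subinterval of length $cv_k$. Jensen's inequality then gives
$$
\|\bar\theta-\theta_0\|_2^2\ge c\sum_kv_k^3\ge c\,v^3K_-^{-2}.
$$
By (24) and Markov's inequality, $Z(\bar\theta)\le e^{-cn^{0.4}}$. Therefore $Z(\theta)\le e^{-cn^{0.4}}$, with a smaller $c$, for all step functions with $K\le K_-$.

*Step 5: conclusion.* If $\theta_0$ is not constant, let $\mathcal K$ be the set of powers of two in $[n^{0.3},n^{0.4}]$. If it is constant, let $\mathcal K$ be the set of those in $[1,n^{0.4}]$. By (23) and Steps 2 to 4,
$$
\Pi(K\notin\mathcal K\mid\mathcal D)\le e^{-cn^{0.4}}
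$$
with probability tending to one. By (3), on $\Omega_n$ we have $\mathbb E^*\|\mu\|_\infty\le C$ for every $K$. So the values $K\notin\mathcal K$ contribute $o_P(n^{-1/2})$ to $\hat\mu_n$ and to $\mathbb E[\|\mu-A_0\|_\infty\mid\mathcal D]$.

For large $n$, Lemma 2 applies to every $K\in\mathcal K$. The event $\bigcap_{K\in\mathcal K}\Omega_{n,K}$ has probability $1-O(n^{-1/2}\log n)$.

Suppose that $\theta_0$ is not constant. Then (18) gives
$$
\mathbb E\max_{K\in\mathcal K}\varrho_{n,K}\le Cn^{-0.075}\log n\to0.
$$
Thus (22) holds in probability, uniformly over $K\in\mathcal K$. Averaging over the posterior of $K$ and using (21) proves (4).

Suppose that $\theta_0$ is constant. Then $\omega=0$, and summing (18) over powers of two gives $\mathbb E\max_{K\in\mathcal K}\varrho_{n,K}\le C$.

In either case, Doob's inequality and Lemma 2 give $\mathbb E^*\|\mathbb X\|_\infty\le C(1+\varrho_{n,K})^{1/2}$. Together with Lemma 2 and (21), this yields $\mathbb E[\|\mu-A_0\|_\infty\mid\mathcal D]=O_P(n^{-1/2})$. ∎

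**Proof of Corollary 3.** The process $\langle v,\mathbb B\rangle$ is a Brownian motion run with the continuous clock $v^\top\Sigma(t)v$, and $v^\top\Sigma(1)v>0$. The distribution function of $\|\langle v,\mathbb B\rangle\|_\infty$ is therefore continuous, and strictly increasing on $(0,\infty)$. By the second part of (4), $\sqrt n\,c_n$ converges in probability to its $(1-\epsilon)$-quantile. The first part of (4) and Slutsky's lemma give the result. ∎
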